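# A Linear Lower Bound for Working Set Algorithms with Non-Convex Sparse Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Working set algorithms rest on the premise that a sparse solution can be found after selecting few features. For the Lasso with $n$ samples and $d$ features, $\mathrm{poly}(n,\log d)$ selections always suffice. We prove that the premise fails for every other concave penalty with a Lipschitz derivative, including MCP, SCAD and log sum. There are problems with $n=O(\log^4 d)$ and an $n$-sparse global minimizer on which reaching any stationary point no worse than the warm start requires selecting $\Omega(d/\log^3 d)$ features. The bound is unconditional, covers all randomized selection, screening and pruning rules, and is optimal up to the logarithmic factor. For the three standard penalties, we also show that this task is PLS-hard. Finding an arbitrary stationary point is CLS-hard, even for normalized and well-conditioned designs.

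## 1 Introduction

Non-convex penalties such as SCAD [12], MCP [22] and log sum [5] reduce the bias of the Lasso. Their global minimization is NP-hard [7], so solvers aim at stationary points. The fastest ones borrow a strategy from convex solvers such as Blitz [16] and Celer [20]: optimize over a small working set, scan the remaining features, and update the set. Rakotomamonjy, Flamary, Gasso and Salmon [21] gave a convergence guarantee for such a method, FireWorks, in the non-convex case. Bertrand et al. [4] gave one for skglm.

These guarantees do not explain the gain in speed, which comes from selecting only a small part of the features. For the Lasso, such a gain can be guaranteed on every design. Clarkson's reweighting method [8], as implemented by Assadi, Karpov and Zhang [2], selects $\mathrm{poly}(n,\log d)$ features in total. For non-convex penalties, fast convergence is known under restricted strong convexity [19]. It is natural to ask whether some selection rule works on every design, and whether stationary points can be computed in polynomial time at all.

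The closest negative results concern other objectives. Fearnley et al. [13] proved that finding a KKT point of a box-constrained quadratic program is CLS-complete. PLS-hardness is known for stationary points of general smooth functions [15] and for second-order stationary points under constraints [18]. Communication lower bounds for local search appear in [3, 14]. They grow as the square root of the input length, which is what the sampling argument of Aldous [1] allows when all states are listed explicitly. To our knowledge, no such lower bound was known for stationary points of penalized least squares.

We answer both questions. Our contributions are the following. (1) For every non-convex penalty in the class described below, every working set algorithm must select a $1/\mathrm{polylog}(d)$ fraction of all features in the worst case, even when the sparsity is polylogarithmic (Theorem 1). Within this class, $\ell_1$ is thus the only penalty for which sparsity guarantees a gain. (2) For MCP, SCAD and log sum, no polynomial-time method attains the guarantee of descent methods at high accuracy, unless all of PLS can be solved in polynomial time (Theorem 2). (3) Without any descent requirement, the problem is CLS-hard as soon as the smallest eigenvalue of $X^\top X$ may fall below the convexity threshold (Theorem 3).

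**Notation.** The design is $X=[x_1,\dots,x_d]\in\mathbb R^{n\times d}$ and the residual is $\mathrm{res}(w)=y-Xw$. We write $\|\cdot\|$ for the Euclidean norm, $z_-$ for the negative part of a vector $z$, and $\mathbf 1$ for the all-ones vector.

## 2 Stationary points in non-convex regularized regression

### 2.1 The optimization problem

We consider
$$
f(w)=\tfrac12\|y-Xw\|^2+\sum_{j=1}^d r(|w_j|). \tag{1}
$$
The penalty $r:[0,\infty)\to[0,\infty)$ is non-decreasing and concave, satisfies $r(0)=0$, and has a Lipschitz derivative. Put $\lambda_0=r'(0)$ and let $\kappa$ be the least Lipschitz constant of $r'$. The Lasso is the case $\kappa=0$. The function $v\mapsto r(|v|)+\kappa v^2/2$ is convex, and
$$
\lambda_0|v|-\kappa v^2/2\le r(|v|)\le\lambda_0|v|. \tag{2}
$$

**Example 1.** We call the following penalties *standard* when their parameters are fixed positive rationals.

| Penalty | $r'(v)$ | $\kappa$ |
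|---|---|---|
| MCP, $\theta>1$ | $(\lambda-v/\theta)_+$ | $1/\theta$ |
| SCAD, $\theta>2$ | $\min\{\lambda,(\theta\lambda-v)_+/(\theta-1)\}$ | $1/(\theta-1)$ |
| Log sum | $\lambda/(\theta+v)$ | $\lambda/\theta^2$ |

### 2.2 What a solver has to return

A vector $w$ is *$\varepsilon$-stationary* if it meets the usual stopping criterion
$$
\mathrm{dist}\big(x_j^\top\mathrm{res}(w),\ \partial r(|w_j|)\big)\le\varepsilon\qquad\text{for all }j.
$$
Here $\partial r(|v|)$ is $\{\mathrm{sign}(v)\,r'(|v|)\}$ for $v\ne0$ and $[-\lambda_0,\lambda_0]$ for $v=0$.

An *instance* consists of $X$, $y$, a warm start $w^0$ and a tolerance $\varepsilon>0$. A *solution* is an $\varepsilon$-stationary $w$ with
$$
f(w)\le f(w^0)+\varepsilon. \tag{3}
$$
Every descent method, including FireWorks, satisfies (3). Some condition of this kind is needed when $d>n$. For MCP or SCAD, take $n+1$ features in general position, interpolate $y$ with them, and add a large vector from their kernel. The result is stationary, and useless.

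## 3 Lower bound for working set algorithms

We first define the algorithms covered by the bound. We then encode quadratic programs as regression problems, and local search problems as quadratic programs. Both encodings use few samples and build each feature from a small piece of the input. Finally, we apply them to a hard local search problem.

### 3.1 Pass algorithms and their cost

A *pass algorithm* is given $r,n,d,y,w^0,\varepsilon$ and unlimited random bits. It accesses $X$ through passes over $x_1,\dots,x_d$. Before pass $i$ it chooses a size $M_i\ge1$. During the pass it carries a buffer of $M_i$ bits from one feature to the next. The buffer may be updated by any function of its content, the current feature and its index, and everything known before the pass. The final buffer is remembered forever, and computation is free. The *cost* is the worst-case value of $\sum_i M_i$.

A working set algorithm uses its buffer to hold the features with the best scores, or a random sample of features. We call these the *selected* features. For example, the step size of FireWorks is determined by one extremal feature, and the new features are those whose slab boundaries are nearest to the feasible residual. Inner solves, pruning, extrapolation and screening tests can all be computed from the features selected so far, so they are free in this model.

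For the Lasso, the dual problem is the projection of $y$ onto an intersection of $2d$ halfspaces of $\mathbb R^n$. This is an LP-type problem, and the algorithm of [2, Theorem 1] solves it exactly, with high probability, after selecting $\mathrm{poly}(n,\log d)$ features.

### 3.2 From quadratic programs to regression

Consider the minimization of
$$
Q(z)=\sum_{k=1}^D\langle\alpha_k,z\rangle\langle\beta_k,z\rangle
\quad\text{over}\quad
\mathcal Z=\{z\in\mathbb R^N:\ z\ge0,\ Ez=b\}, \tag{4}
$$
where $E\in\{-1,0,1\}^{J\times N}$ and one of the equations is $\sum_jz_j=m$. A point $z\in\mathcal Z$ is *$\xi$-critical* if $\langle\nabla Q(z),z'-z\rangle\ge-\xi$ for all $z'\in\mathcal Z$.

**Proposition 1.** *Assume $\kappa>0$. Let $z^0\in\mathcal Z$ and $\xi\in(0,1)$. Let the integer $K\ge2$ bound $N$, $D$, $m$, $J!$, $1/\xi$ and the absolute values of the entries of all $\alpha_k,\beta_k$. There are an instance with $n=3D+J$ and $d=N+D$, and a number $t>0$, with the following properties.*

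1. *For every solution $w$, the vector $(w_1,\dots,w_N)/t$ is within $\ell_1$-distance $\xi$ of a $\xi$-critical point $\bar z$ with $Q(\bar z)\le Q(z^0)+\xi$.*
2. *The quantities $y,\varepsilon,t$ and the last $D$ features depend only on $r,K,b$ and the dimensions. Feature $j\le N$ depends in addition only on column $j$ of $E$ and entry $j$ of the $\alpha_k,\beta_k$. The warm start depends in addition only on $z^0$ and these data on its support. It has at most $\|z^0\|_0+D$ non-zero weights.*
3. *Some global minimizer of $f$ has at most $n$ non-zero weights.*

*For a standard penalty and rational data, the instance is rational and computable in polynomial time, and the construction uses parameters of $O(\log K)$ bits.*

The proof is in the supplementary material. The first $N$ weights are so small that the penalty acts on them like $\ell_1$, which enforces $z\ge0$. The other $D$ weights stay near a point where $r$ has almost its largest curvature, and they supply the concave part of $Q$.

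### 3.3 From local search to quadratic programs

A local search problem is given by a successor map $S:\{0,1\}^p\to\{0,1\}^p$ and a value $V:\{0,1\}^p\to\mathbb N$. A state $a$ is a *local optimum* if $V(S(a))\le V(a)$.

Fix a circuit that computes $S(a)$ from $a$, and then computes the binary digits of $V(S(a))$ from the wires carrying $S(a)$. Its gates are arbitrary lookup tables, with any number of input and output wires. A *configuration* of a gate is a row of its table. Each bit of $a$ is produced by an input gate with two configurations. The *size* $\sigma$ is the number of gates plus the number of wire–gate incidences. A gate reading $k$ wires has $2^k$ configurations, so there may be far more configurations than $\sigma$.

**Registers.** We use the classical linear relaxation of circuit evaluation (see [11]). A *register* assigns a non-negative mass to every configuration, subject to two kinds of equations. All gates have the same total mass $\tau$. For each wire, the mass of the value 1 is the same in the gate producing it and wherever it is read.

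Let $\mathrm{in}_{k,c}$ and $\mathrm{out}_{k,c}$ be the masses of the value $c\in\{0,1\}$ on the wires carrying bit $k$ of $a$ and of $S(a)$. Let $\mathrm{val}$ be the sum over $k$ of $2^k$ times the mass of the value 1 on digit $k$ of $V(S(a))$. These are linear forms, computed at the producing gates. Evaluating the circuit on $a$ gives a register $\pi(a)$ of mass 1 with $\mathrm{val}=V(S(a))$.

**The program.** Take six registers $z=(z^{(i)})_{i\in\mathbb Z_6}$ with
$$
\tau_0+\tau_2+\tau_4=\tau_1+\tau_3+\tau_5=1 .
$$
Then $\sum_jz_j=m$ is twice the number of gates, and we add this equation. This defines $\mathcal Z$. Put $\mathrm{Val}=\sum_i\mathrm{val}^i$ and
$$
\Pi=\sum_{i\in\mathbb Z_6}\sum_{k=1}^p\Big(\mathrm{in}^i_{k,0}\,\mathrm{in}^i_{k,1}+\mathrm{out}^i_{k,0}\,\mathrm{in}^{i+1}_{k,1}+\mathrm{out}^i_{k,1}\,\mathrm{in}^{i+1}_{k,0}\Big)+\sum_{i=0}^2\tau_i\tau_{i+3},
$$
$$
Q=H\,\Pi-\mathrm{Val}.
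$$
On $\mathcal Z$ we have $\mathrm{Val}=\mathrm{Val}\cdot\sum_jz_j/m$. So the program has the form (4) with $D,J=O(\sigma)$, and $N$ is six times the number of configurations. The data attached to a variable depend only on the wiring and on one row of one table.

Let $z^0$ hold $\pi(0)$ and $\pi(S(0))$ in registers 0 and 1, with the other registers empty. Then $Q(z^0)\le0$. Descent from $z^0$ simulates the local search: while register $i$ holds a state, mass moves from register $i-1$ to register $i+1$, which holds the successor. The next result rules out spurious critical points.

**Proposition 2.** *There is $H=2^{O(\sigma)}$, depending only on $\sigma$, such that the following holds with $\xi=H^{-2}$. Let $z$ be $\xi$-critical with $Q(z)\le1$. From any vector within $\ell_1$-distance $\xi$ of $z$, read six states by taking the heavier value of each input bit in each register. For one of these states $a$, one of $a$, $S(a)$, $S(S(a))$ is a local optimum.*

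The proof is in the supplementary material.

### 3.4 A hard search problem and the main theorem

To pass the square-root barrier, we need a path that cannot be joined halfway by sampling. We split the description of each step into additive shares and store them at unrelated addresses.

Let $W=2^k$ and $\ell=k+4$. The input consists of tables $T_1,\dots,T_\ell$ with $W$ entries each, and every entry has $2\ell k+k+5$ bits. A state is a tuple of addresses $a=(a_1,\dots,a_\ell)\in(\{0,1\}^k)^\ell$. Parse
$$
T_1[a_1]\oplus\dots\oplus T_\ell[a_\ell]=(c,i,a')
$$
into fields of $\ell k+5$, $k$ and $\ell k$ bits. If $c=0$, set $V(a)=i$ and $S(a)=a'$. Otherwise set $V(a)=0$ and $S(a)=0$.

**Lemma 1.** *For large $k$, there is a distribution on tables under which every algorithm reading at most $W/4-\ell$ entries finds a local optimum with probability at most $1/16$.*

*Proof.* Let $T=W/2$. Draw states $a^1=0,a^2,\dots,a^T$ uniformly, subject to their addresses in each table being distinct, and put $a^{T+1}=0$. Draw the entries uniformly, subject to the shares of $a^i$ summing to $(0,i,a^{i+1})$ for $i\le T$. These constraints involve disjoint sets of entries.

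The entries of any other state do not form a union of these sets, so their sum is uniform. With probability at least $1-W^\ell2^{-\ell k-5}=31/32$, no other state has $c=0$. In that case $a^T$ is the only local optimum.

We may assume that the algorithm is deterministic, never repeats a query, and ends by reading any unread entries of its output. It then makes at most $W/4<T$ queries. Given the path, each answer is a fresh uniform string, unless the query *completes* some $a^i$ by reading its last share. Let $\mathcal B$ be the event that, for some $j$, query $j$ completes an $a^i$ with $i>j$. Outputting $a^T$ implies $\mathcal B$.

Modify the experiment by answering such queries with fresh strings too. This does not change $\Pr(\mathcal B)$. Now the first $j$ queries are determined by $a^1,\dots,a^j$ and the fresh strings. The event $\mathcal B$ requires that, for some $i\ge2$, all entries of $a^i$ lie among the first $i-1$ queries. Given $a^1,\dots,a^{i-1}$ and the fresh strings, the addresses of $a^i$ are independent, and each is uniform over at least $W/2$ values. Hence $\Pr(\mathcal B)\le T2^{-\ell}=1/32$. ∎

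We transfer this bound to communication with a theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi.

**Lifting theorem [6].** *There is a constant $C$ with the following property. Take a search problem on $I$ input bits and let $B=\lceil C\log I\rceil$. Replace each input bit by the inner product modulo 2 of two $B$-bit strings, one held by Alice and one by Bob. A public-coin protocol for the resulting problem with $M$ bits of communication and error $1/3$ yields a randomized algorithm for the original problem that reads $O(M/B+1)$ bits and has error $1/3+o(1)$.*

**Theorem 1.** *Assume $\kappa>0$. For every large $d$ there is a family of instances with $d$ features and $n=O(\log^4d)$ samples such that:*

1. *within the family, a feature is determined by its index and $O(\log^3d)$ bits;*
2. *the warm start and some global minimizer have at most $n$ non-zero weights;*
3. *every pass algorithm that solves each instance with probability at least $2/3$ has cost $\Omega(d)$.*

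*For a standard penalty, all numbers in the instances, including $\varepsilon$, are rationals of $O(\log^5d)$ bits.*

*Proof.* Lift the problem of Lemma 1, so that $B=\Theta(k)$. By the lemma and the lifting theorem, finding a local optimum requires $\Omega(kW)$ bits of communication.

We now describe a circuit for the lifted problem. An access to $T_i$ uses one table gate owned by Alice and one owned by Bob. Each has $k$ input wires and $O(k^3)$ output wires. Inner products, sums and tests are computed by public gates of fan-in two. Computing $S(a)$ and $V(S(a))$ takes $2\ell$ accesses. So $\sigma=O(k^4)$, and there are $\Theta(kW)$ configurations.

Apply Proposition 1 to the program of Section 3.3, with $H$ and $\xi$ from Proposition 2. We can use a value of $K$ that depends only on $k$, with $\log K=O(k^5)$. This gives $O(k^4)$ samples and $\Theta(kW)$ features. Take the largest $k$ for which there are at most $d$ features, so that $kW=\Theta(d)$, and pad with zero features. Deleting the padded coordinates from a solution leaves a solution. Claims 1 and 2 and the bit bound follow from Proposition 1.

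Every feature is public or known to one of the players. The players compute $w^0$ by evaluating the circuit twice, which takes $O(\sigma)$ bits of communication. Order the features so that Bob's come last. The players simulate pass $i$ with $2M_i$ bits: Alice sends the buffer to Bob, who returns its final content.

Both players then know the output $w$. If it is a solution, Propositions 1 and 2 give at most 18 states, one of which is a local optimum. Computing and testing them takes $O(\sigma)$ further bits. Therefore $2\sum_iM_i+O(k^4)=\Omega(kW)=\Omega(d)$. ∎

By claim 1, a selected feature occupies $O(\log^3d)$ bits of the buffer. This gives the following.

**Corollary 1.** *If $\kappa>0$, every working set algorithm that solves the instances of Theorem 1 selects $\Omega(d/\log^3d)$ features in the worst case, summed over its passes. If it selects $n_{\rm added}$ features per iteration, it needs $\Omega\big(d/(n_{\rm added}\log^3d)\big)$ iterations, whatever its inner solver.*

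Adding the most violating feature and never pruning, as in the MaxVC baseline of [21], selects at most $d$ features. By this measure, no rule improves on MaxVC by more than a polylogarithmic factor in the worst case. With the $\ell_1$ penalty and the same designs, $\mathrm{polylog}(d)$ features suffice.

## 4 Lower bounds on the running time

Theorem 1 lets the inner solver compute for free. We now bound computation, with all numbers written in binary.

**Theorem 2.** *For each standard penalty, computing a solution of an instance $(X,y,w^0,\varepsilon)$ is PLS-hard.*

*Proof.* Finding a local optimum when $S$ and $V$ are given by Boolean circuits of fan-in two is the defining problem of PLS [17]. For such circuits the program of Section 3.3 has $N=O(\sigma)$, and we can take $\log K=O(\sigma\log\sigma)$. Propositions 1 and 2 then form a polynomial-time reduction. ∎

These instances use a prescribed warm start and features of very different norms. The next theorem needs neither. It concerns the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$.

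**Theorem 3.** *Fix a standard penalty with $\kappa<1$, and fix $\gamma\in(0,\kappa)$. Given $X,y,\varepsilon$, computing an $\varepsilon$-stationary point is CLS-hard. This holds even if $X$ is square, its columns have unit norm, and all eigenvalues of $X^\top X$ lie in $[\kappa-\gamma,2]$.*

The proof, a reduction from [13], is in the supplementary material. The condition $\kappa<1$ always holds for MCP and SCAD. If all eigenvalues are at least $\kappa$, then $f$ is convex, so hardness begins exactly at the convexity threshold. In Theorems 2 and 3, polynomial time means polynomial in $\log(1/\varepsilon)$. They are consistent with the rates polynomial in $1/\varepsilon$ that proximal gradient methods attain.

## 5 Conclusion

Working set methods converge for non-convex penalties, but the worst-case efficiency they have for the Lasso does not carry over. Any amount of curvature in the penalty raises the number of features to be selected from polylogarithmic to almost linear. A guarantee of speed must therefore use more than the sparsity of the solution. Our bounds are worst-case statements at small tolerances, and do not describe typical data. We have not shown that Theorem 1 holds with normalized features or with $w^0=0$.

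## Supplementary material

### A.1 Proof of Proposition 1

In this proof, $O(\cdot)$ hides a fixed power of $K$ and a constant depending on $r$. We use a rational parameter $\rho=c_rK^{-C}$, with $C$ a large absolute constant and $c_r>0$ small. Put $\eta=\rho^4$.

**A concave coordinate.** Since $r'$ is non-increasing with least Lipschitz constant $\kappa$, there is $v_0>0$ at which $r''$ exists and $-r''(v_0)\ge\kappa-\eta/2$. Choose a rational $c>0$ with $|c^2+r''(v_0)+\eta|\le\rho\eta/2$. Then $c^2\ge\kappa-2\eta\ge\kappa/2$. Define
$$
\psi(v)=r(|v|)+\tfrac12\big(c(v-v_0)-r'(v_0)/c\big)^2 ,
$$
so that $\psi'(v_0)=0$. Choose $0<\delta<\min\{1,\rho v_0\}$ such that $|\psi'(v_0+h)+\eta h|\le\rho\eta|h|$ for $|h|\le\delta/\rho$. Put
$$
s=\eta\delta^2,\qquad \Psi(u)=\frac{\psi(v_0+\delta u)-\psi(v_0)}{s}.
$$
Integration gives
$$
|\Psi(u)+u^2/2|\le\rho u^2\qquad\text{for }|u|\le1/\rho. \tag{5}
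$$
Since $c^2+2\eta\ge\kappa$, the function $\Psi(u)+u^2$ is convex, and hence non-negative. Moreover $\psi(v_0+h)-\psi(v_0)\ge\kappa h^2/4-2\lambda_0|h|$, which is non-negative for $|h|\ge\Lambda:=8\lambda_0/\kappa$. Therefore
$$
\Psi(u)\ge-\min\{|u|,\Lambda/\delta\}^2\qquad\text{for all }u. \tag{6}
$$

**The instance.** Let $U$ and $P$ have rows $\alpha_k+\beta_k/2$ and $\alpha_k-\beta_k/2$, so that $Q(z)=\frac12\|Uz\|^2-\frac12\|Pz\|^2$. Put
$$
t=\rho^3\delta,\qquad \omega=\rho\delta,\qquad L=\lambda_0t/s=\lambda_0/\omega .
$$
Write the weights as $w=(tz,\ v_0\mathbf 1+\delta u)$ with $z\in\mathbb R^N$ and $u\in\mathbb R^D$. Let $\Gamma=(\|u-Pz\|^2+\|Ez-b\|^2)^{1/2}$ and set
$$
f(w)=\sum_k\psi(v_0+\delta u_k)+\sum_jr(t|z_j|)+\frac s2\big(\|Uz\|^2+\omega^{-6}\Gamma^2\big).
$$
This has the form (1), with $3D+J$ squared affine terms. Take $\varepsilon=\rho s$, and let $w^0$ correspond to $(z,u)=(z^0,Pz^0)$. Property 2 holds by construction.

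For MCP and SCAD, take $v_0$ at the midpoint of the strictly concave piece. For log sum, take $v_0$ to be a small rational multiple of $\eta$. In all three cases $\delta$ can be a small rational multiple of $\rho^2\eta$. The numbers $r'(v_0)$ and $\sqrt s=\rho^2\delta$ are rational, which proves the final assertion of the proposition.

We work with the rescaled objective
$$
G(z,u)=\frac{f(w)-D\psi(v_0)}{s}-Lm
=\sum_k\Psi(u_k)+\sum_j\frac{r(t|z_j|)}{s}-Lm+\frac{\|Uz\|^2}{2}+\frac{\Gamma^2}{2\omega^6}.
$$
As $\kappa t^2/s=\kappa\rho^2\le2$, the function $G+\|z\|^2+\|u\|^2$ is convex. By (2) and (5),
$$
G(z',Pz')\le Q(z')+O(\rho)\qquad\text{for all }z'\in\mathcal Z. \tag{7}
$$

**The sublevel set is close to $\mathcal Z$.** Suppose that (3) holds. Then $G(z,u)\le Q(z^0)+O(\rho)=O(1)$. By (6),
$$
\sum_j\frac{r(t|z_j|)}s+\frac{\Gamma^2}{2\omega^6}=O(L+\delta^{-2}).
$$
It follows that $\Gamma=O(\omega^2)$ and $r(t|z_j|)=O(\rho^3)$ for all $j$. Since $r$ is non-decreasing and $r(\lambda_0/\kappa)>0$, we get $t|z_j|\le\lambda_0/\kappa$. Then (2) gives $r(t|z_j|)/s\ge L|z_j|/2$.

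Inequality (6) also gives $\Psi(u_k)\ge-\Lambda|u_k|/\delta=-O(\rho)L|u_k|$, and we have $\|u\|_1=O(1+\|z\|_1)$. Hence
$$
L\|z\|_1/2\le O(L)+O(\rho)L\|z\|_1 .
$$
So $\|z\|_1$ and $\|u\|_1$ are $O(1)$, and (5) applies. Using (2) and $L|\sum_jz_j-m|\le L\Gamma=O(\rho)$, we obtain
$$
G(z,u)\ge Q(z)+2L\|z_-\|_1-O(\rho).
$$
Thus $\|z_-\|_1=O(1/L)=O(\rho)$.

We now use Hoffman's bound [10] in the form given by [9]. If an integer system of inequalities in $N$ variables is feasible and has subdeterminants at most $\Delta$ in absolute value, then a point violating each inequality by at most $\zeta$ is within $\ell_\infty$-distance $N\Delta\zeta$ of a feasible point. Here $\Delta\le J!\le K$. So there is $\bar z\in\mathcal Z$ with $\|z-\bar z\|_1=O(\rho)$, and
$$
Q(\bar z)\le G(z,u)+O(\rho)\le Q(z^0)+O(\rho). \tag{8}
$$

**Criticality.** If $w$ is also $\varepsilon$-stationary, then $G$ has a subgradient at $(z,u)$ with entries at most $\rho$ in absolute value. Combine the convexity of $G+\|z\|^2+\|u\|^2$ with (7) and (8). This yields
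$$
Q(z')\ge Q(\bar z)-O(\|z'-\bar z\|^2)-O(\rho)\qquad\text{for all }z'\in\mathcal Z.
$$
Apply this inequality at $\bar z+\sqrt\rho\,(z'-\bar z)$, expand $Q$, and divide by $\sqrt\rho$. We get $\langle\nabla Q(\bar z),z'-\bar z\rangle\ge-O(\sqrt\rho)$. By the choice of $\rho$, all error terms are at most $1/K\le\xi$. This proves property 1.

**Sparsity.** We showed that the set defined by (3) is bounded, so $f$ has a global minimizer. Take one with smallest support. If its features were linearly dependent, we could move along a null vector until a weight vanishes. On the interval where no sign changes, $f$ is concave and has an interior minimum, so it is constant. This would give a minimizer with smaller support. Hence the support has size at most $n$. ∎

### A.2 Proof of Proposition 2

In this proof, $O(\cdot)$ hides factors $2^{O(\sigma)}$ that do not depend on $H$, and errors in vectors are measured in $\ell_1$. We write $\Pi=\Pi(z)$. All linear forms occurring in $\Pi$ are non-negative on $\mathcal Z$. From $Q(z)\le1$ we get $\Pi=O(1/H)$.

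**Propagation of errors.** Compare a register of mass $\tau$ with the evaluation of the circuit on a state $a$. A wrong configuration of a non-input gate reads a wrong value on some wire. So the wrong mass of the gate, and of each wire it produces, is at most the sum of the wrong masses of the wires it reads. By induction, if each input wire has wrong mass at most $\zeta$, then the register equals $\tau\pi(a)+O(\zeta)$. In the same way, if each wire carrying the successor disagrees with a state $a'$ on mass at most $\zeta$, then $\mathrm{val}=\tau V(a')+O(\zeta)$.

**Structure of $z$.** Some even register and some odd register have mass at least $1/3$. They are not opposite, because $\Pi<1/9$. After a rotation of the indices, they are registers 1 and 2. Then $\tau_4,\tau_5\le3\Pi$.

Let $a^1$ consist of the heavier input values of register 1, and put $a^{i+1}=S(a^i)$ and $\pi_i=\pi(a^i)$. The products $\mathrm{in}^1_{k,0}\,\mathrm{in}^1_{k,1}$ show that the wrong input masses of register 1 are at most $6\Pi$. So $z^{(1)}=\tau_1\pi_1+O(\Pi)$, and every correct value in register 1 has mass at least $1/4$. In particular, $a^1$ is read correctly from any vector within distance $\xi$ of $z$.

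The products linking register 1 to its neighbours now show that the output of register 0 disagrees with $a^1$, and the input of register 2 with $a^2$, on mass at most $4\Pi$. The same argument then applies from register 2 to register 3. Thus
$$
z^{(i)}=\tau_i\pi_i+O(\Pi)\quad(i=1,2,3),\qquad
z^{(4)},z^{(5)}=O(\Pi),\qquad
\mathrm{val}^0=\tau_0V(a^1)+O(\Pi). \tag{9}
$$
Suppose that none of $a^1,a^2,a^3$ is a local optimum. Then $V(a^1)<V(a^2)<V(a^3)<V(a^4)$. We test criticality in two directions.

**First direction.** Consider the point
$$
z'=\Big(\tfrac78z^{(0)},\ (\tau_1+\tau_5)\pi_1,\ (\tau_2+\tau_4+\tfrac18\tau_0)\pi_2,\ \tau_3\pi_3,\ 0,\ 0\Big)\in\mathcal Z .
$$
By (9), $z'-z=h+O(\Pi)$, where $h=\frac18(-z^{(0)},0,\tau_0\pi_2,0,0,0)$.

Call a form *wrong* if it belongs to register 4 or 5, or if it belongs to a register $i\in\{1,2,3\}$ and vanishes on $\pi_i$. A wrong form is $O(\Pi)$ at $z$ and zero at $z'$. Every form $B$ occurring in $\Pi$ satisfies $B(h)\le B(z)/2$. Indeed, $B(h)>0$ only for a form of register 2 that is not wrong, and then $B(h)\le1/8$ and $B(z)\ge1/4$.

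We bound the derivative at $z$, in the direction $z'-z$, of each product $AB$ in $\Pi$. The following cases cover all products.

- If $A$ is wrong, the derivative is $-A(z)B(z)+A(z)\big(B(h)+O(\Pi)\big)\le-\frac12A(z)B(z)+O(\Pi^2)$.
- If both forms belong to register 0, it is $-\frac14A(z)B(z)$.
- For $\tau_0\tau_3$, it is $-\frac18\tau_0\tau_3$.
- Otherwise $B$ is a correct input form of register 1, and $A$ is an output form of register 0 that disagrees with $a^1$. Then $A(z)\le4\Pi$, and the derivative is $-\frac18A(z)B(z)+O(\Pi^2)$.

Summing, the derivative of $\Pi$ is at most $-\Pi/8+O(\Pi^2)\le-\Pi/16$. By (9),
$$
\mathrm{Val}(z')-\mathrm{Val}(z)=\tfrac18\tau_0\big(V(a^3)-V(a^1)\big)+O(\Pi)\ge\tau_0/4-O(\Pi).
$$
Criticality gives $H\Pi/16+\tau_0/4-O(\Pi)\le\xi$. For large $H$, both $\Pi$ and $\tau_0$ are therefore at most $4\xi$.

**Second direction.** We now have $z=\hat z+O(\xi)$, where
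$$
\hat z=(0,\ \tau\pi_1,\ \pi_2,\ (1-\tau)\pi_3,\ 0,\ 0),\qquad \tau=\tau_1+\tau_5\ge1/3 .
$$
Let $z''=(0,0,\pi_2,\pi_3,0,0)$. The function $\Pi$ vanishes on the segment from $\hat z$ to $z''$, while $\mathrm{Val}$ increases by $\tau(V(a^4)-V(a^2))\ge2/3$. Since $\xi=H^{-2}$,
$$
\langle\nabla Q(z),z''-z\rangle\le-2/3+O(H\xi)<-\xi .
$$
This contradicts criticality. All requirements on $H$ are met by some $H=2^{O(\sigma)}$. ∎

### A.3 Proof of Theorem 3

By [13], the following problem is CLS-complete. Given a rational quadratic polynomial $Q$ and a rational $\xi>0$, find $\bar z\in[0,1]^N$ such that, for all $i$,
$$
\bar z_i>0\ \Rightarrow\ \partial_iQ(\bar z)\le\xi,\qquad
\bar z_i<1\ \Rightarrow\ \partial_iQ(\bar z)\ge-\xi. \tag{10}
$$
Let the integer $K\ge2$ bound $N$, $1/\xi$ and the absolute values of the coefficients. Here $O(\cdot)$ hides a fixed power of $K$ and constants depending on $r$ and $\gamma$. Let $\eta=cK^{-C}$, with $c$ a small rational and $C$ large. Put $\delta=\eta^2$ and $\varepsilon=\delta\eta^2$.

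**The penalty.** Let $a=\lambda$ for SCAD and $a=0$ otherwise. The function
$$
\varphi(v)=r(|v|)-\lambda_0v+\kappa(v-a)^2/2
$$
is convex. For $v\le a$, all its subgradients are at most $\kappa(v-a)$. For $h>0$ we have $\varphi'(a+h)\ge0$, and Example 1 gives $\varphi'(a+h)=O(h^2)$ for small $h$.

**The instance.** Introduce a partner $z_{i'}$ for each variable $z_i$. Obtain $\tilde Q$ from $Q$ by replacing each $z_i^2$ with $z_i(1-z_{i'})$. Put $g_i=z_i+z_{i'}-1$ and $w=a\mathbf 1+\delta z\in\mathbb R^{2N}$. The function
$$
\sum_j\varphi(w_j)+\delta^2\Big(\frac{1-\kappa}2\sum_ig_i^2+\eta\tilde Q(z)\Big)
$$
equals $\sum_jr(|w_j|)$ plus a quadratic in $w$. The Hessian $\Sigma$ of this quadratic has unit diagonal, and its eigenvalues are within $O(\eta)$ of $\kappa$ or $2-\kappa$.

Approximate the columns of a Cholesky factor of $\Sigma$ by rational unit vectors, using stereographic projection. This gives, in polynomial time, a square matrix $X$ with $X^\top X=\Sigma+O(\eta^2)$ and the required spectrum. Since $X$ is invertible, we can choose a rational $y$ for which $\frac12\|y-Xw\|^2$ has the same gradient at $a\mathbf 1$ as the quadratic.

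**Stationary points.** Let $w$ be $\varepsilon$-stationary. Dividing the stationarity conditions by $\delta$ gives numbers $q_j\in\partial\varphi(w_j)/\delta$ such that, for $j\in\{i,i'\}$,
$$
q_j+(1-\kappa)g_i+\eta\,\partial_j\tilde Q(z)=O(\eta^2)(1+\|z\|_\infty). \tag{11}
$$
We have $q_j\ge0$ if $z_j>0$, and $q_j\le\kappa z_j$ otherwise. Let $\beta$ be the largest value of $|q_j+(1-\kappa)g_i|$, so that $\beta=O(\eta)(1+\|z\|_\infty)$.

If $g_i>0$, one of the two partners is positive, so $(1-\kappa)g_i\le\beta$. Consequently $z_j<0$ implies $\kappa|z_j|\le-q_j\le2\beta$. Hence $-O(\beta)\le z_j\le1+O(\beta)$ for all $j$. It follows that $\|z\|_\infty\le2$ and $\beta=O(\eta)$. Now $q_j\le O(\delta)$ for every $j$, and (11) gives $|g_i|=O(\eta)$.

Set $\bar z_i=0$ if $z_i\le0$, set $\bar z_i=1$ if $z_{i'}\le0$, and set $\bar z_i=\min\{z_i,1\}$ otherwise. The first two cases exclude each other, and $z=(\bar z,\mathbf 1-\bar z)+O(\eta)$. Subtracting the two equations (11) of a pair gives
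$$
\partial_iQ(\bar z)=\frac{q_{i'}-q_i}{\eta}+O(\eta).
$$
If $\bar z_i>0$, then $z_i>0$. So $q_i\ge0$ and $q_{i'}\le O(\eta^2)$, which gives $\partial_iQ(\bar z)\le O(\eta)$. If $\bar z_i<1$, then $z_{i'}>0$, and in the same way $\partial_iQ(\bar z)\ge-O(\eta)$. By the choice of $\eta$, the point $\bar z$ satisfies (10). ∎
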